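# UNISON: One model suffices for controlled variable selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The holdout randomization test (HRT) fits one model and reuses it to test each of $d$ covariates. General conditional randomization tests may use a different statistic for every covariate and refit it on every null dataset. We determine how many samples this freedom can save. Take any $d$ model-X tests of level $\alpha$ on $n$ samples. We construct a learner, UNISON, that returns a single loss function whose HRT detects whatever these tests detect, using $O\big(n(1+\log d/\log(1/\alpha))\big)$ samples. No smoothness, sparsity or weak dependence is assumed, and the response distribution need not be learnable. A matching lower bound shows that the worst-case price of using $K$ losses has order $1+\log(d/K)/\log(1/\alpha)$. At the levels used in sparse variable selection, one loss is therefore optimal up to a constant factor. The upper bound also holds for the contrarian randomization test (CONTRA) with one randomized predictive model. The key step merges $d$ incompatible conditional distributions into one joint distribution that is nearly as accurate as each of them.

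## 1 INTRODUCTION

Controlled variable selection (CVS) tests, for each covariate $x_j$, the hypothesis

$$\mathcal H_0^{(j)}:\ x_j\perp y\mid x_{-j}. \tag{1}$$

When the covariate distribution is known, the conditional randomization test (CRT) of Candès et al. (2018) turns any statistic into a valid p-value. The statistic may be tailored to $j$, and may involve fitting a model to the whole dataset.

The HRT of Tansey et al. (2022) gives up this freedom. It fits one model on a training set and judges every covariate by that model's held-out loss. CONTRA (Sudarshan et al., 2021) uses the log-loss of an equal mixture of the model and a null model. Its authors prove that power tends to 1 when both models converge to the population distributions.

That guarantee says little about hard problems, where a test tailored to $x_j$ can succeed long before the distribution of $y\mid x$ can be estimated. In this regime, a model that is useful for one covariate may only add noise for another. We ask whether a holdout procedure can meet three requirements at once. (1) It uses the same model for all covariates. (2) It is valid in finite samples. (3) For every population and covariate, it is as powerful as a given competitor, with comparable data.

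**Related Work.** Katsevich and Ramdas (2022) show that the true likelihood is the most powerful CRT statistic against a known alternative. Liu et al. (2022) reduce the cost of refitting, but keep a separate fit for each covariate. For a single hypothesis, tests with a learned score are minimax optimal or nearly so over particular classes (Gerber et al., 2023; Lundborg et al., 2024). Grünwald et al. (2024), Shaer et al. (2023) and Reyero-Lobo et al. (2026) build sequential tests from learned models. Closest in aim is the work of Shaer and Romano (2023), who modify the training objective of a model to increase the power of the HRT. We know of no earlier result comparing one shared model with arbitrary tests for all $d$ covariates.

Closest in technique is the study of dependency networks, which combine incompatible conditionals by pseudo-Gibbs sampling (Heckerman et al., 2000). Takabatake and Akaho (2021) prove that the stationary distribution is as accurate as the given conditionals *on average* over coordinates. For an individual coordinate, that bound can lose a factor $d$. We learn the scan probabilities by the fixed-point method of no-regret learning (Blum and Mansour, 2007; Gordon et al., 2008), with the damped update of Orseau et al. (2017).

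**Our contribution.** (1) We show that one model can match $d$ separate conditional models on each coordinate, losing only $O(\log d)$ in total log-likelihood. (2) We deduce that a single HRT loss, or a single randomized predictive model in CONTRA, matches any $d$ tests. (3) We prove that the resulting sample size is optimal for the HRT, for any number of losses. (4) We show that separately fitted covariate conditionals can be made compatible at almost no cost in accuracy.

## 2 BACKGROUND

Write $w=(x,y)$ with $x=(x_1,\dots,x_d)$. All spaces are standard Borel. The law $q$ of $x$ is known. Fix a probability measure $\nu$ on the response space and put $\mu=q\otimes\nu$. A *population* is a law

$$P(dx,dy)=q(dx)\,p(y\mid x)\,\nu(dy).$$

Samples are iid from $P$, and $Pf$ denotes $\int f\,dP$. The letter $C$ denotes universal constants.

Let $\mathcal P_D$ be the set of populations with $P\log p\le D$. For a finite response space $\mathcal Y$ and uniform $\nu$, all populations lie in $\mathcal P_{\log|\mathcal Y|}$. Where we use $D$, it affects the amount of computation but not the sample size.

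Resampling the $j$th covariate defines the operator

$$(E_jf)(x,y)=\int f(\tilde x_j,x_{-j},y)\,q(d\tilde x_j\mid x_{-j}).$$

The function $E_jf$ does not depend on $x_j$, and $\int E_jf\,dq=\int f\,dq$ for each $y$. The law $P^{(j)}$ given by $P^{(j)}f=PE_jf$ is a population satisfying (1). For positive $h$, write

$$g_j[h]=h/E_jh .$$

**Holdout tests.** Given $N$ held-out points $W_i'$, form $M$ null copies by resampling the $j$th column. For a statistic $\ell_j$, set

$$p_j=\frac{1+\#\{\text{null copies with }\ell_j(\text{copy})\le \ell_j(\text{held-out data})\}}{M+1}. \tag{2}$$

Under (1), the real and null datasets are exchangeable, so $p_j$ is valid. We study two statistics.

- The HRT uses $\ell_j=\sum_iL(W_i')$, with one learned loss $L$ for all $j$.
- CONTRA uses $\ell_j=-\sum_i\log\frac{m+E_jm}{2}(W_i')$, where $m(y\mid x)$ is a learned density with respect to $\nu$.

Sudarshan et al. fit a separate null model for each $j$. We use the marginal $E_jm$ instead, so that only one model is learned. A model or loss is *randomized* if it also takes a random seed. Each held-out point draws one independent seed, which is reused for all covariates and null copies.

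**Competing tests.** A test for covariate $j$ is a function $\varphi_j$ of $n$ samples with values in $[0,1]$. Fix $\alpha\in(0,1/4]$ and $\beta\in(0,1/2]$. We say that $\varphi_j$ *detects $j$ at $P$* if

$$P^n\varphi_j\ge1-\beta\qquad\text{and}\qquad (P^{(j)})^n\varphi_j\le\alpha .$$

The second condition holds for every level-$\alpha$ model-X test, whether or not it is a CRT.

**Why sharing is difficult.** A *bet against $j$* is a function $e$, bounded away from $0$ and $\infty$, with $E_je\le1$. It proposes $e(x,y)\,q(dx_j\mid x_{-j})$ as the law of $x_j$ given $(x_{-j},y)$. Separate models can place $d$ unrelated bets. A shared model $h$ can only place $g_1[h],\dots,g_d[h]$, which describe the conditionals of one joint law. Generic bets are not of this form. Adding their logarithms does not solve the problem, because each test then inherits noise from the other $d-1$.

## 3 SHARED STATISTICS

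**Building a shared model.** Given bets $e_j$ and a probability vector $\pi$, define

$$T_\pi h=\sum_j\pi_j\,e_j\,E_jh .$$

This describes one step of a pseudo-Gibbs sampler, which picks $j$ with probability $\pi_j$ and redraws $x_j$ as $e_j$ proposes. Let $r_j=e_j/g_j[h]$ be the factor by which the $j$th bet beats the shared model. Then

$$\sum_j\pi_jr_j=T_\pi h/h. \tag{3}$$

If $h$ is nearly stationary, the bets therefore have almost no average advantage over $h$, at any data point. UNISON turns this average guarantee into $d$ individual guarantees by giving more weight to coordinates where $h$ is behind.

Start with weights $v_j=1$ and counters $c_j=1$. For training points $W_1,\dots,W_N$, do the following in round $t$.

1. Set $\pi\propto v$ and $h_t=\sum_{k\ge0}(1+1/N)^{-k}\,T_\pi^k1$.
2. Multiply each $v_j$ by $\big(1+r_{t,j}(W_t)\big)/2$, where $r_{t,j}=e_j/g_j[h_t]$.
3. If now $v_j<c_j^{-2}$, double $v_j$ and add one to $c_j$.

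The output is $\bar h=\prod_th_t^{1/N}$, with loss $L=-\log\bar h$. Up to a function of $y$, the measure $\bar h(x,y)\,q(dx)$ is a model of $x$ given $y$.

### 3.1 One model keeps up with $d$ bets

**Proposition 1.** *Fix bets $e_1,\dots,e_d$, a population $P$, an index $j$ and $0<\delta\le1/e$. With probability at least $1-2\delta$ over $N$ training and $N$ held-out points,*

$$\sum_i\log g_j[\bar h](W_i')\ \ge\ \sum_i\log e_j(W_i')-C\log(10d/\delta)\log(1/\delta).$$

The error does not depend on $N$, on the bets, or on the mixing time of the sampler. To see why, note that (3) bounds the total weight, and hence the advantage of each bet on the training set. Step 3 controls large errors on points that were not seen in training. The proof is in appendix A.2.

The shared model can also be an ordinary predictor of $y$ from $x$.

**Proposition 2.** *Fix $D<\infty$ and $\delta\in(0,1)$. Let $e_{t,j}$ be bets that may depend on $W_1,\dots,W_{t-1}$. There is a randomized online learner of conditional densities $m_t(y\mid x)$, each chosen before $W_t$ is seen, such that the following hold for every $P\in\mathcal P_D$.*

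*(a) With probability at least $1-\delta$, simultaneously for all $j$ and $N$,*

$$\prod_{t\le N}\frac{m_t}{E_jm_t}(W_t)\ \ge\ \frac{\delta}{3d}\prod_{t\le N}e_{t,j}(W_t).$$

*(b) If the bets $e_{t,j}=e_j$ are fixed and $\sigma$ is uniform on $\{1,\dots,N\}$, then for every $j$,*

$$\mathbb E\,P\log g_j[m_\sigma]\ \ge\ P\log e_j-\frac{\log d+1}{N}.$$

Thus one online regression dominates $d$ sequential betting tests, up to a factor of Bonferroni size. The proof, in appendix A.3, alternates small pseudo-Gibbs steps with normalization in $y$. Normalization costs nothing on average because $x$ has the known law $q$.

### 3.2 One model matches any $d$ tests

We now state the main result. The learner is given the competing tests and their parameters, but not $P$. The level $\alpha'\in(0,1)$ of the holdout test may be smaller than $\alpha$, and we take $M\ge1/\alpha'$.

**Theorem 1.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Let $\varphi_1,\dots,\varphi_d$ be any tests on $n$ samples, and let*

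$$N\ \ge\ C_\delta\,n\left(1+\frac{\log(d/\alpha')}{\log(1/\alpha)}\right).$$

*There is a learner that maps $2N$ training points to one deterministic loss $L$ such that, whenever $\varphi_j$ detects $j$ at $P$, the HRT on $N$ held-out points satisfies*

$$\mathbb P(p_j\le\alpha')\ge1-\delta .$$

For CONTRA we obtain a normalized predictive model, and we can track very small failure probabilities.

**Theorem 2.** *Fix $D<\infty$ and $\delta\in(0,1)$. Let $\varphi_1,\dots,\varphi_d$ be any tests on $n$ samples, put $\kappa=\min\{\log(1/\alpha),\log(1/\beta),n\}$, and let*

$$N\ \ge\ C\,n\left(1+\frac{\log(d/\alpha')}{\log(1/\alpha)}+\frac{\log(1/\delta)}{\kappa}\right).$$

*There is a learner that maps $2N$ training points to one randomized model $m(y\mid x)$ such that, whenever $\varphi_j$ detects $j$ at $P\in\mathcal P_D$, CONTRA on $N$ held-out points satisfies $\mathbb P(p_j\le\alpha')\ge1-\delta$.*

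Both proofs use half of the training set to turn each test into a bet, and the other half to merge the bets. The mixture matters in theorem 2. It limits the evidence lost at any one point to $\log2$, however poorly the model predicts there. See appendices A.4 and A.5.

**Corollary 1.**

*(a) Let $\hat S$ be the Benjamini–Hochberg selection at level $\tau\le1/4$ from any valid model-X p-values on $n$ samples, and fix $c\in(0,1]$. There is a single-loss HRT on $O(C_\delta n/c)$ samples with family-wise error rate (FWER), and hence false discovery rate, at most $\tau$. It selects with probability at least $1-\delta$ each $j$ satisfying*

$$\mathbb P\big(j\in\hat S,\ |\hat S|\le d^{1-c}\big)\ge1/2 .$$

*(b) Let $d\ge4$. Suppose a procedure on $n$ samples has FWER at most $1/d$ for all populations. Suppose also that, on a class $\mathcal P\subseteq\mathcal P_D$, it returns exactly the non-null covariates with probability at least $1-1/d$. Then CONTRA with one randomized model has both properties with $O(n+\log d)$ samples.*

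### 3.3 Separately fitted conditionals can be made compatible

When $q$ is unknown, Sudarshan et al. estimate each $q(x_j\mid x_{-j})$ separately. The estimates need not belong to any joint distribution. This is an obstacle for knockoffs, whose robustness theory requires one sampler that is exchangeable with respect to all the estimates (Barber et al., 2020).

Take densities with respect to a product probability measure that dominates $q$, and write

$$\mathrm{KL}_j(f)=\mathbb E_q\log\frac{q(x_j\mid x_{-j})}{f(x_j\mid x_{-j})}.$$

**Proposition 3.** *Let $\hat q_1,\dots,\hat q_d$ be arbitrary positive conditional densities. From $N$ samples of the unknown $q$, one can construct a joint density $\bar q$ such that*

$$\mathbb E\,\mathrm{KL}_j(\bar q)\ \le\ \mathrm{KL}_j(\hat q_j)+\frac{\log d+2}{N}\qquad\text{for every }j .$$

This replaces the averaged bound of Takabatake and Akaho (2021) by a bound for each coordinate. The proof is in appendix A.6.

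## 4 THE PRICE OF SHARING IS SHARP

Suppose an HRT may learn $K$ losses and assign one to each covariate. Applying theorem 1 to $K$ groups of covariates replaces $d$ by $\lceil d/K\rceil$. The following benchmark shows that this cannot be improved.

**Benchmark.** Let $x$ be uniform on $\{\pm1\}^d$, let $\nu$ be uniform on $\{\pm1\}$, and put $d'=\lfloor d/2\rfloor$. For $j\le d'$, define

$$\xi=y\,x_1\cdots x_{d'},\qquad u_j=x_{d'+j},\qquad \frac{dP_j}{d\mu}=1+\theta u_j\xi,\qquad \theta^2=\frac{8\log(1/\alpha)}{n}.$$

Let $\varphi_j$ reject when the sum of $u_j\xi$ over $n$ samples is at least $\sqrt{2n\log(1/\alpha)}$. Under (1), $u_j\xi$ is a fair sign. By Hoeffding's inequality, $\varphi_j$ has level $\alpha$, and its power at $P_j$ is at least $1-\alpha$.

**Theorem 3.** *For every $\varepsilon>0$ there is $R_\varepsilon$ such that the following holds when $d/K\ge R_\varepsilon$ and $n\ge n_0(d,\alpha,\varepsilon)$. Consider any learner that outputs $K$ losses, possibly randomized, and assigns one to each covariate. If the training and held-out sets each contain at most*

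$$\frac{n\log(d/K)}{32\log(1/\alpha)}$$

*points, then for some $j\le d'$ the level-$\alpha$ HRT of covariate $j$ has power at most $\alpha+\varepsilon$ at $P_j$. This holds for every $M$.*

Resampling two independent covariates gives the same result in either order. This prevents one loss from aligning with many of the signals $u_j\xi$. The learner must then nearly identify $j$, which takes about $\log(d/K)/\theta^2$ samples. Appendix A.7 makes this precise without moment assumptions on the losses.

Also, $\mathrm{KL}(P_j\|\mu)\le\theta^2$, so any level-$\alpha$ test needs $\Omega(n)$ samples to reach power $0.9$ here. Hence the worst-case factor in sample size for an HRT with $K$ losses, at level $\alpha$ and power $0.9$, is

$$\Theta\!\left(1+\frac{\log(d/K)}{\log(1/\alpha)}\right).$$

## 5 DISCUSSION

Sharing a model costs about $\log d$ in evidence per covariate. Sparse variable selection already requires evidence of this order to correct for multiplicity. In that regime, refitting and covariate-specific statistics together save at most a constant factor in sample size over the best single-loss HRT.

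These results concern statistical efficiency. Our constants are large, and evaluating the shared model can take exponential time. The testing results assume that $q$ is known. The lower bound is for the HRT, and we do not claim it for CONTRA. Finally, the model in theorem 1 is deterministic but not normalized in $y$, while the model in theorem 2 is normalized but randomized. Proposition 2(b) achieves both properties in expectation. We do not know whether this is possible with high probability.

## A PROOFS

Throughout, $A=\log(1/\alpha)$ and $\kappa=\min\{A,\log(1/\beta),n\}$, so that $\log2\le\kappa\le A$.

### A.1 Two elementary lemmas

**Lemma 1.** *Let $B\ge2$ and $s=1/(10B)$. For $0<u\le e^B$,*

$$u^{s/2}+\Big(\frac{1+u}2\Big)^{-s}\le2. \tag{4}$$

*Consequently, any function $u$ with $0<u\le e^B$ almost surely satisfies*

$$\log Pu^{s/2}\le-\log P\Big(\frac{1+u}2\Big)^{-s}. \tag{5}$$

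*Proof.* Put $z=\log u$. If $z<-B$, the left side of (4) is at most $e^{-1/20}+2^{1/20}<2$.

Let $|z|\le B$. Then $\log\frac{1+u}2=\frac z2+\log\cosh\frac z2$, and this has absolute value at most $|z|$. Since $e^a\le1+a+a^2$ for $|a|\le1$, the left side of (4) is at most

$$2-s\log\cosh(z/2)+\tfrac54s^2z^2 .$$

Integrating $\tanh v\ge v/(1+v)$, valid for $v\ge0$, gives

$$\log\cosh(z/2)\ge \frac{z^2}{8+4|z|}\ge \frac{z^2}{8B}=\tfrac54sz^2.$$

This proves (4). For (5), integrate (4) and use that two positive numbers with sum at most 2 have product at most 1. □

Define $G_j=\prod_ig_j[e^{-L}](W_i')$ for the HRT, and $G_j=\prod_i\frac{1+g_j[m](W_i')}2$ for CONTRA.

**Lemma 2.** *If $M\ge1/\alpha'$, then given the data and seeds, $\mathbb P(p_j>\alpha')\le2/(\alpha'G_j)$.*

*Proof.* The statistic $\ell_j$ equals $-\log G_j$ plus a term that resampling does not change. On a null copy, $G_j$ has conditional mean 1. By Markov's inequality, the count in (2) has conditional mean at most $M/G_j$. If $p_j>\alpha'$, this count is at least $\lfloor\alpha'(M+1)\rfloor\ge\alpha'M/2$. Apply Markov's inequality again. □

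### A.2 Proof of prop. 1

*Near stationarity.* For $f\ge0$ and each $y$,

$$\int e_jE_jf\,dq=\int(E_je_j)(E_jf)\,dq\le\int f\,dq. \tag{6}$$

Hence $\int h_t\,dq\le N+1$. So $h_t$ and all $E_jh_t$ lie in $[1,\infty)$ outside a $\mu$-null set. This set is also null under $P$ and every $P^{(j)}$, and we ignore it.

The series defining $h_t$ gives $T_\pi h_t=(1+1/N)(h_t-1)$. By (3),

$$\sum_j\pi_jr_{t,j}\le1+1/N . \tag{7}$$

*The weights.* Step 2 at most halves a weight, so $v_j\ge c_j^{-2}$ at the start of every round. Over the whole run, step 3 adds at most $\sum_{c\ge1}c^{-2}<2$ to each weight. By (7), step 2 multiplies the total weight by at most $1+1/(2N)$. The total therefore never exceeds $3d\sqrt e\le5d$.

Fix $j$, write $r_t=r_{t,j}$, and let $c$ be the final value of $c_j$. There were $c-1$ doublings, and $\pi_j\ge1/(5dc^2)$ throughout. Thus

$$r_t\le10dc^2\ \ P\text{-a.s. for every }t,\qquad \prod_t\frac{1+r_t(W_t)}2\le10d\,2^{-c}. \tag{8}$$

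*Passing to held-out points.* Let $\bar r=e_j/g_j[\bar h]$. Hölder's inequality gives $E_j\bar h\le\prod_t(E_jh_t)^{1/N}$, so $\bar r\le\prod_tr_t^{1/N}$. For each fixed $s>0$, both

$$\prod_t\frac{\big(\frac{1+r_t(W_t)}2\big)^{-s}}{P\big(\frac{1+r_t}2\big)^{-s}}\qquad\text{and}\qquad\prod_i\frac{\bar r(W_i')^{s/2}}{P\bar r^{s/2}}$$

have mean 1. This is because $r_t$ is chosen before $W_t$ is seen, and $\bar r$ before the held-out set is seen.

Put $\Lambda=\log(10d/\delta)\ge3$ and $s_k=1/(10k\Lambda)$. With probability at least $1-2\delta$, for all integers $k\ge1$, both products at $s=s_k$ are at most $2^k/\delta$.

On this event, take the least $k\ge1$ with $10dc^2\le e^{k\Lambda}$, and let $s=s_k$. By (8), inequality (5) applies to every $r_t$ with $B=k\Lambda$. Using Hölder's inequality first, we get

$$N\log P\bar r^{s/2}\le\sum_t\log Pr_t^{s/2}\le-\sum_t\log P\Big(\frac{1+r_t}2\Big)^{-s}\le s\log(10d\,2^{-c})+\log\frac{2^k}\delta .$$

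It follows that

$$\sum_i\log\bar r(W_i')\le2\log(10d\,2^{-c})+\frac4s\log\frac{2^k}{\delta}\le2\Lambda-c+80k^2\Lambda\log\frac1\delta .$$

If $k<10$, this is at most $C\Lambda\log(1/\delta)$. If $k\ge10$, minimality gives $c>e^{(k-2)\Lambda/2}\ge80k^2\Lambda^2$, so it is at most $2\Lambda$. □

### A.3 Proof of prop. 2

*One round.* Fix bets, a probability vector $\pi$ and $\eta\in(0,1]$. Put $\gamma=\eta^3/2$, and choose a positive integer $H\ge4D/\eta^4$. Starting from $m^{(0)}=1$, let

$$m^{(k+1)}=\frac{(1-\gamma)m^{(k)}+\gamma T_\pi m^{(k)}}{\lambda_k(x)},$$

where $\lambda_k(x)$ is the $\nu$-integral of the numerator. All these functions are bounded away from $0$ and $\infty$. By (6), $\int\lambda_k\,dq\le1$. Since $x$ has law $q$ under $P$, Jensen's inequality gives $P\log\lambda_k\le0$.

Let $R^{(k)}=T_\pi m^{(k)}/m^{(k)}$. Then

$$\log(1-\gamma+\gamma R^{(k)})=\log m^{(k+1)}-\log m^{(k)}+\log\lambda_k .$$

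Summing over $k$ and using the nonnegativity of KL divergence,

$$\sum_{k<H}P\log(1-\gamma+\gamma R^{(k)})\le P\log m^{(H)}\le P\log p\le D. \tag{9}$$

The learner plays $m^{(k)}$ for a uniformly random $k\in\{0,\dots,H-1\}$. Let $R=R^{(k)}(W)$ for an independent $W\sim P$. Concavity, and the bound $\log(1+a)\ge a-a^2$ for $a\ge-1/2$, give respectively

$$\log(1-\gamma+\gamma R)\ge\gamma\log R,\qquad \log(1-\gamma+\gamma R)\ge\gamma\big(\min(R,\eta^{-1})-1\big)-\frac{\gamma^2}{\eta^2}.$$

Since $D/(\gamma H)\le\eta/2$ and $\gamma/\eta^2=\eta/2$, inequality (9) yields

$$\mathbb E\log R\le\eta/2,\qquad \mathbb E\min(R,\eta^{-1})\le1+\eta. \tag{10}$$

In particular, $\mathbb P(R>\eta^{-1})\le2\eta$.

*All rounds.* Fix $\omega\in\{1,1/2\}$ and start with $v_j=1$. In round $t$, choose $m_t$ as above, with $\pi\propto v$ and $\eta_t=\delta/(8t^2)$. Then multiply $v_j$ by $1-\omega+\omega r_{t,j}(W_t)$, where $r_{t,j}=e_{t,j}/g_j[m_t]$. By (3), the total weight is multiplied by $1-\omega+\omega R_t$.

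By (10), the process

$$\prod_{t\le N}\frac{1-\omega+\omega\min(R_t,\eta_t^{-1})}{1+\eta_t}$$

is a nonnegative supermartingale. By Ville's inequality, it stays below $2/\delta$ except with probability $\delta/2$. Also $\sum_t\eta_t\le\delta/4$. So no truncation occurs except with probability $\delta/2$, and $\prod_t(1+\eta_t)\le3/2$.

Each weight is at most the total weight. Thus, with probability at least $1-\delta$,

$$\prod_{t\le N}\big(1-\omega+\omega r_{t,j}(W_t)\big)\le\frac{3d}\delta\qquad\text{for all }j,N. \tag{11}$$

Taking $\omega=1$ proves (a). With this choice we also always have $\sum_t\log r_{t,j}(W_t)\le\log d+\sum_t\log R_t$. Taking expectations and using (10) proves (b). □

### A.4 From a test to a bet

This auxiliary step concerns one covariate. It uses the Doob martingale of a test, as in Koning and van Meer (2025), and is related to the next-bit argument of Yao (1982).

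We also use the following fact from Hoeffding (1963, §5). An average over all ordered $b$-tuples of distinct points among $N$ iid points is an average of means of $\lfloor N/b\rfloor$ iid terms. It therefore obeys the Chernoff bounds of one such mean.

**Lemma 3.** *Let $\delta\in(0,1)$ and $N\ge Cn\big(1+\log(1/\delta)/\kappa\big)$. There is $B\in[2,64A/\kappa]$ and a map from $\varphi_j$ and $N$ samples to a bet $e$ against $j$, with $1/2\le e\le e^B$, such that the following holds. If $\varphi_j$ detects $j$ at $P$, then with probability at least $1-\delta$ over these samples and $N$ further samples $W_i'$,*

$$\sum_i\log e(W_i')\ge\frac{NA}{200n}.$$

*Proof.* Let $F$ be a bounded function of $b\le3n$ points that changes by at most $B$ when one point changes. We choose $F$ below.

Let $\Phi_t$ be the result of applying $E_j$ to $e^F$ in arguments $t+1,\dots,b$. As a function of its $t$th argument, $\rho_t=\Phi_t/\Phi_{t-1}$ is a bet with values in $[e^{-B},e^B]$. Write $\rho_{t,V}$ for this bet when the other arguments equal $V$. Put

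$$Z=F-\log\Phi_0=\sum_{t\le b}\log\rho_t,$$

and let $\bar Z$ be the average of $Z$ over ordered $b$-tuples of distinct sample points.

Let $s=1/(10B)$. Averaging over $t\le b$ and ordered $(b-1)$-tuples $V$ of distinct sample points, define

$$\log e=\operatorname{avg}_{t,V}\log\frac{1+\rho_{t,V}}2,\qquad \Gamma=\operatorname{avg}_{t,V}\log P\rho_{t,V}^{s/2}.$$

By the AM–GM inequality, $e$ is a bet. By Hölder's inequality and (5), $\log P(e^{-s})\le-\Gamma$, where $e^{-s}$ is a power of this bet.

Fix $t$ and an ordering of the sample, and let $V_i$ consist of the $b-1$ points preceding $W_i$. The product

$$\prod_{i=b}^N\frac{\rho_{t,V_i}(W_i)^{s/2}}{P\rho_{t,V_i}^{s/2}}$$

has mean 1. Its geometric mean over all $t$ and all orderings therefore has mean at most 1. That geometric mean equals $\exp\{(N-b+1)(s\bar Z/(2b)-\Gamma)\}$.

Apply Markov's inequality to this quantity and, conditionally on the first sample, to $\prod_ie(W_i')^{-s}$. Since $N\ge2b$, with probability at least $1-2\delta/3$,

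$$\sum_i\log e(W_i')\ge\frac{N\bar Z}{2b}-30B\log\frac3\delta .$$

For large $C$, it now suffices to choose $F$ so that $\mathbb P(\bar Z<A/20)\le\delta/3$.

*Case $\kappa<32$.* Take $b=n$, $F=\log\big(1+(\alpha^{-1}-2)\varphi_j\big)$ and $B=2A$. Concavity gives $P^nF\ge\frac12\log\frac{1-\alpha}\alpha$. Also $P^n\Phi_0=(P^{(j)})^ne^F\le2(1-\alpha)$. Hence

$$P^nZ\ge-\tfrac12\log\big(4\alpha(1-\alpha)\big)\ge A/10,$$

because $4\alpha^{4/5}(1-\alpha)\le1$ for $\alpha\le1/4$. As $|Z|\le A$, Hoeffding's bound gives $\mathbb P(\bar Z<A/20)\le\exp(-\lfloor N/n\rfloor/800)\le\delta/3$.

*Case $\kappa\ge32$.* Take $b=3n$ and $k=\lfloor\kappa/2\rfloor$. For a list of at most $3n$ points, let $U$ be the sum of $\varphi_j$ over its ordered $n$-tuples of distinct entries, divided by $(3n)!/(2n)!$. For a list of $3n$ points, let $f$ be the least number of deletions that makes $U\le\sqrt\alpha$.

Deletions cannot increase $U$, so changing one point changes $f$ by at most 1. Take

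$$F=\frac{A\min(f,k)}{2k},\qquad B=\frac Ak\in[2,3A/\kappa].$$

Under $P^{(j)}$, Markov's inequality gives $\mathbb P(f>0)\le\sqrt\alpha$. Hence $P^b\Phi_0\le1+\sqrt\alpha\,e^{A/2}=2$.

Under $P$, we have $U\ge1-\sqrt\beta$ except with probability $\sqrt\beta$. After at most $k\le n$ deletions, the fraction of tuples that survive is at least $\prod_{i<k}\frac{2n-i}{3n-i}\ge2^{-k}$. The reduced list then has $U\ge2^{-k}-\sqrt\beta>\sqrt\alpha$, since $\sqrt\alpha,\sqrt\beta\le e^{-k}$ and $k\ge16$. So $F=A/2$ on this event.

Consequently, $Z\ge A/4$ except with probability $\sqrt\beta+2e^{-A/4}\le3e^{-\kappa/4}=:a$, and $Z\ge-A/2$ always. Let $Q$ be the fraction of $b$-tuples with $Z<A/4$. If $Q\le1/4$, then $\bar Z\ge A/16$. With $J=\lfloor N/b\rfloor$, Hoeffding's representation gives $\mathbb E\,a^{-JQ}\le2^J$. Therefore

$$\mathbb P(Q>1/4)\le(2a^{1/4})^J\le e^{-\kappa J/32}\le\delta/3.\qquad□$$

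### A.5 Proofs of theorems 1 and 2 and corollary 1

Split the data into three folds of size $N$. Apply lemma 3 to the first fold to obtain bets $e_1,\dots,e_d$. The second fold is used to merge them, and the third is held out. Fix $j$ and $P$ such that $\varphi_j$ detects $j$ at $P$. Put $\delta'=\delta/5$.

*Proof of theorem 1.* Run UNISON on the second fold. Apply lemma 3 with the third fold as the further sample, and prop. 1 conditionally on the first fold. With probability at least $1-3\delta'$,

$$\log G_j\ge\frac{NA}{200n}-C\log\frac{10d}{\delta'}\log\frac1{\delta'}.$$

For large $C_\delta$, the right side is at least $\log\frac2{\alpha'\delta'}$. Lemma 2 completes the proof. □

*Proof of theorem 2.* Run the learner of appendix A.3 on the second fold, with $\omega=1/2$ and failure probability $\delta'$. The fitted model is $m_\sigma$, where the seed $\sigma$ is uniform on $\{1,\dots,N\}$.

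Take $B$ from lemma 3, and set

$$s=\frac1{10(B+2)},\qquad \psi(g)=\log\Big(2-\Big(\frac{1+g}2\Big)^{-s}\Big).$$

We claim that for all $g>0$ and $0<u\le e^B$,

$$\psi(g)+s\log\frac{1+u/g}2\ge\frac s2\log u. \tag{12}$$

If $g\le e^{B+2}$, then (4) gives $\psi(g)\ge\frac s2\log g$, and (12) follows from the AM–GM inequality. Otherwise, $\psi(g)\ge s(B+2)/2$ because $\psi$ is increasing, while the second term is at least $-s\log2$. This proves the claim.

Write $g_t=g_j[m_t]$. Sum (12) over the second fold, with $g=g_t(W_t)$ and $u=e_j(W_t)$. Apply (11), and lemma 3 with the second fold as the further sample. With probability at least $1-2\delta'$,

$$\sum_t\psi(g_t(W_t))\ge s\left(\frac{NA}{400n}-\log\frac{3d}{\delta'}\right).$$

Let $a_t=P\big(\frac{1+g_t}2\big)^{-s}$, with average $\bar a$. The product $\prod_t\exp\{\psi(g_t(W_t))\}/(2-a_t)$ has mean 1. Since $\log(2-a_t)\le1-a_t$, except with probability $\delta'$,

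$$N(1-\bar a)\ge\sum_t\psi(g_t(W_t))-\log(1/\delta').$$

Given the fitted model, $\mathbb E\,G_j^{-s}=\bar a^N\le \exp\{-N(1-\bar a)\}$. One more use of Markov's inequality shows that, with probability at least $1-4\delta'$,

$$\log G_j\ge\frac{NA}{400n}-\log\frac{3d}{\delta'}-20(B+2)\log\frac1{\delta'}.$$

Here $B+2\le128A/\kappa$. For large $C$, the right side is at least $\log\frac2{\alpha'\delta'}$, and lemma 2 completes the proof. □

*Proof of corollary 1.* For (a), let $\varphi_j$ reject when the competing p-value is at most $\alpha=\tau d^{-c}$. It rejects whenever $j\in\hat S$ and $|\hat S|\le d^{1-c}$. Apply theorem 1 with $\beta=1/2$ and $\alpha'=\tau/d$, noting that $\log(d/\alpha')/\log(1/\alpha)\le2/c$.

For (b), let $\varphi_j$ reject when the competitor selects $j$. Apply theorem 2 with $\alpha=\beta=1/d$ and $\alpha'=\delta=1/(2d^2)$.

In both cases, select $\{j:p_j\le\alpha'\}$ and take union bounds over $j$. □

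### A.6 Proof of prop. 3

Omit $y$, define $E_j$ using the product reference measure, and take $e_j=\hat q_j$. The proof of (7) still applies. It did not use boundedness of the bets, and it required only that the sampling law be absolutely continuous.

Run UNISON with steps 2 and 3 replaced by $v_j\leftarrow v_jr_{t,j}(W_t)+1/N$. By (7), the total weight never exceeds $2ed$. Hence

$$\sum_t\log r_{t,j}(W_t)\le\log(2ed)\le\log d+2.$$

All weights are at least $1/N$, so $r_{t,j}\le4edN$. We may therefore take expectations, which gives $\sum_t\mathbb E\int\log r_{t,j}\,dq\le\log d+2$.

By Hölder's inequality, $\bar h$ is integrable. Let $\bar q\propto\bar h$, whose $j$th conditional density is $g_j[\bar h]$. As in appendix A.2, $\hat q_j/g_j[\bar h]\le\prod_tr_{t,j}^{1/N}$. We may assume $\mathrm{KL}_j(\hat q_j)<\infty$, and then

$$\mathrm{KL}_j(\bar q)-\mathrm{KL}_j(\hat q_j)\le\frac1N\sum_t\int\log r_{t,j}\,dq .$$

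Taking expectations proves the claim. □

### A.7 Proof of theorem 3

Put $\eta=(K/d)^{1/4}$. The size $N$ of either dataset satisfies $N\theta^2\le\log(1/\eta)$. We treat a seed as an extra independent coordinate that is never resampled.

*Step 1: one loss favors few indices.* Fix $L$. For $j\le d'$, put $a_j=-E_j(\xi L)$, so that

$$L=E_jL-\xi a_j .$$

Since the covariates are independent, $E_la_j=E_ja_l$ for all $j,l\le d'$.

Let $t_j$ be the least $t\ge0$ with $\mu(|a_j|>t)\le\eta$. Then $\mu(|a_j|\ge t_j)\ge\eta$. Put $b_j=a_j\mathbb 1\{|a_j|\le t_j\}$, and say that $L$ *favors* $j$ if $\mu(u_jb_j)>9\eta t_j$.

Choose $l$ to minimize $t_l$. The functions $E_lb_j$ and $E_jb_l$ agree unless one of the four values being averaged was truncated. This has probability at most $4\eta$, and the two functions always differ by at most $2t_j$. Neither operator affects $u_j$, so

$$|\mu(u_jb_j)-\mu(u_jb_l)|\le8\eta t_j .$$

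Every favored $j$ thus has $\mu(u_jb_l)>\eta t_l$. The $u_j$ are orthonormal under $\mu$, and $\mu(b_l^2)\le t_l^2$. By Bessel's inequality, at most $\eta^{-2}$ indices are favored.

*Step 2: training rarely favors the true index.* Let $\mathcal G$ be the set of indices favored by any of the $K$ learned losses. Then $|\mathcal G|\le K/\eta^2$. Under $\mu^N$, the likelihood ratio of $P_j^N$ has second moment $(1+\theta^2)^N\le1/\eta$. By the Cauchy–Schwarz and Jensen inequalities, and $d'\ge d/3$,

$$\frac1{d'}\sum_jP_j^N(j\in\mathcal G)\le\Big(\frac1{\eta d'}\sum_j\mu^N(j\in\mathcal G)\Big)^{1/2}\le\sqrt{3\eta}. \tag{13}$$

*Step 3: an index that is not favored is rarely selected.* Suppose the loss assigned to $j$ does not favor it, and now let $N$ be the held-out size. Condition on everything in the held-out set except column $j$. The conditioning variables have the same law under $P_j$ as under $\mu$. Given them, the signs $\xi_i$ are independent with means $\theta u_{j,i}$.

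The rejection probability is a nondecreasing function of $S=\sum_i\xi_ia_{j,i}$. Its mean is at most $\alpha$ when $S$ is replaced by the sum $S_0$ with fair signs. So the power exceeds $\alpha$ by at most the expectation of

$$\sup_z\big[\mathbb P(S\ge z)-\mathbb P(S_0\ge z)\big], \tag{14}$$

where both probabilities are conditional.

By Pinsker's inequality, making $k$ of the signs fair changes their law by at most $\theta\sqrt k$ in total variation. If $N<\eta^{-2}$, this bounds (14) by $\theta/\eta$. Assume from now on that $N\ge\eta^{-2}$.

First make the signs fair at points with $|a_{j,i}|>t_j$. The expected cost in total variation is at most $\theta\sqrt{\eta N}$. If $t_j=0$, the resulting sum has the law of $S_0$, and this step is complete.

Otherwise, couple each remaining sign with a fair sign $\xi_i'$, so that they differ with probability $\theta/2$. The sum becomes $S_0+\Delta$, where $\Delta=\sum_i(\xi_i-\xi_i')b_{j,i}$. Unconditionally, the terms of $\Delta$ are iid, with mean at most $9\eta\theta t_j$ and second moment at most $2\theta t_j^2$. By Chebyshev's inequality, except with probability $\eta$,

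$$\Delta\le t_j\ell,\qquad \ell=9\eta\theta N+\sqrt{2\theta N/\eta}.$$

It remains to bound the probability that $S_0$ falls in an interval of length $t_j\ell$. We use the Littlewood–Offord inequality of Erdős (1945): if at least $J$ coefficients of a fair signed sum have magnitude at least $t$, then any interval of length $t$ has probability at most $\binom J{\lfloor J/2\rfloor}2^{-J}\le J^{-1/2}$.

By Chebyshev's inequality, at least $\eta N/2$ coefficients have magnitude at least $t_j$, except with probability $4/(\eta N)\le4\eta$. The expectation of (14) is therefore at most

$$\theta\sqrt{\eta N}+5\eta+(1+\ell)\sqrt{\frac2{\eta N}} .$$

Combine these bounds with (13), using $N\theta^2\le\log(1/\eta)$. The power at $P_j$, averaged over $j\le d'$, is at most

$$\alpha+C\sqrt{\eta\log(e/\eta)}+\frac{2\sqrt\theta}{\eta}.$$

The second term is below $\varepsilon/2$ when $d/K$ is large. The third is below $\varepsilon/2$ when $n$ is large. □
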